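\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Hx}{\mathcal{H}_{\mathcal{X}}}
\newcommand{\Hy}{\mathcal{H}_{\mathcal{Y}}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\CC}{\mathcal{C}_{YY}}
\newcommand{\hC}{\widehat{\mathcal{C}}_{YY}}
\newcommand{\Es}{\mathcal{E}_s}
\newcommand{\Ep}{\widehat{\mathcal{E}}_s^+}
\newcommand{\Eln}{\widehat{\mathcal{E}}_{\lambda_n,n}}
\newcommand{\hmu}{\widehat{\mu}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\title{Kernel Bayesian Inference with Thresholding:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Song, Zhu and Ren that vector-valued regression with thresholded kernel Bayes weights is consistent. The proof compares values of the objective and never solves the regression problem. The ridge penalty absorbs the sampling error, and the thresholded weights dominate the true importance weights up to a factor close to one. The theorem then follows from a chain of three inequalities. The only tools are continuity of matrix inversion, the Cauchy--Schwarz inequality and the variance of a sample mean. Several of the original hypotheses become unnecessary, and the requirement that the ridge parameter decay ``sufficiently slowly'' becomes $n\lambda_n^2\to\infty$, however slowly the prior estimate converges.
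\end{abstract}

\section{Introduction}

Kernel embeddings represent a probability distribution by one element of a reproducing kernel Hilbert space (RKHS)~\cite{smola}. The \emph{kernel Bayes' rule}~\cite{fsg} updates such representations from samples alone, by giving each training pair a weight that reflects the prior. Some of these weights can be negative. Setting them to zero, or \emph{thresholding}, was proposed for partially observed Markov decision processes in~\cite{nishiyama}. Building on the regression view of conditional embeddings~\cite{grunewalder}, Song, Zhu and Ren~\cite{szr} estimated the posterior embedding by ridge regression with thresholded weights. Their main theorem~\cite[Thm.~5]{szr} says that, on a finite latent space, the risk of this estimator converges to the smallest risk in the hypothesis space.

The original proof has many stages. It imports a consistency theorem for the signed weights from~\cite{fsg}, treats thresholding on finite spaces, and reaches compact observation spaces by discretization. A Baire category argument then gives a weighted law of large numbers. This is inserted into the operator analysis of De Vito and Caponnetto~\cite{dvc}, with a three-term error decomposition, two Neumann series and an approximation result from regularization theory.

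The closest later work is that of Xu, Chen, Doucet and Gretton~\cite{xu}. They recognized the thresholded weights as a truncated least-squares estimate~\cite{kanamori} of a density ratio. They obtained rates on general latent spaces by passing from the ratio to two covariance operators and then to a regularized inverse. Their result assumes a source condition on the posterior embedding, so it does not contain the theorem of~\cite{szr}. Operator analyses of importance-weighted regression under target shift~\cite{gogolashvili,liuguo} also use source conditions. For unweighted samples, Park and Muandet~\cite{park} proved consistency without one, for $\lambda_n$ decaying more slowly than $n^{-1/2}$.

We prove the full theorem of~\cite{szr} in about one page (Appendix~\ref{app:proofs}), without using any result from these papers. The proof needs no normal equations, no regularized population solution and no spectral theory, and it inverts no operator on the hypothesis space. Three ideas are borrowed. The density-ratio reading of the weights is from~\cite{fsg,xu}. Writing the loss as an inner product is from~\cite{szr}, although we use a feature space in which this needs no extra assumption. Letting the penalty dominate the random error is the standard ``basic inequality'' method~\cite{bvdg}. Our contribution is to join these by a one-sided, multiplicative comparison of the weights, so that their error never has to be bounded in terms of $\lambda_n$.

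\section{Preliminaries}

\subsection{Kernel embeddings}

Let $X\in\XX$ be the observation and $Y\in\YY$ the latent variable. The kernels $k_\XX,k_\YY$ have RKHSs $\Hx,\Hy$ and feature maps $\phi,\psi$. A prior $\pi$ and a likelihood $p(X\mid Y)$ define the joint law $p^\pi(X,Y)=\pi(Y)p(X\mid Y)$. We write $\E_\pi$ for expectation under $p^\pi$. The embeddings of the prior and of the joint law are $\pi_Y=\E_\pi[\psi(Y)]$ and $\mu_{(X,Y)}=\E_\pi[\phi(X)\otimes\psi(Y)]$.

\subsection{Kernel Bayes weights}

The training pairs $(x_i,y_i)_{i=1}^n$ are drawn independently from a law $p$ with the same likelihood as $p^\pi$ but with its own marginal $p(Y)$. Put
\[
\CC=\E_p[\psi(Y)\otimes\psi(Y)],\qquad \hC=\frac1n\sum_{i=1}^n\psi(y_i)\otimes\psi(y_i).
\]
Given an estimator $\widehat\pi_Y\in\Hy$ of $\pi_Y$ and a constant $\varepsilon_n>0$, the weights of~\cite{szr} are
\begin{equation}\label{eq:beta}
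\boldsymbol\beta=(G_Y+n\varepsilon_nI)^{-1}\big(\widehat\pi_Y(y_i)\big)_{i=1}^n,\qquad \beta_i^+=\max(0,\beta_i),
\end{equation}
where $(G_Y)_{ij}=k_\YY(y_i,y_j)$. The vector $(\widehat\pi_Y(y_i))_i$ is written $\tilde G_Y\tilde{\boldsymbol\alpha}$ in~\cite{szr}.

\subsection{Vector-valued regression}

Let $\HK$ be an RKHS of functions $\mu:\XX\to\Hy$~\cite{micchelli}. It comes with operators $K_x:\Hy\to\HK$ such that $\langle\mu(x),v\rangle=\langle\mu,K_xv\rangle$ and $K(x,x)=K_x^*K_x$. The loss, the risk and the thresholded empirical risk are
\[
\ell_\mu(x,y)=\norm{\psi(y)-\mu(x)}_{\Hy}^2,\qquad
\Es[\mu]=\E_\pi[\ell_\mu],\qquad
\Ep[\mu]=\sum_{i=1}^n\beta_i^+\ell_\mu(x_i,y_i).
\]
For $\lambda_n>0$, the estimator $\hmu$ (written $\widehat\mu_{\lambda_n,n}$ in~\cite{szr}) is the minimizer over $\HK$ of the continuous, strongly convex objective
\[
\Eln[\mu]=\Ep[\mu]+\lambda_n\norm{\mu}_{\HK}^2 .
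\]
We omit the subscripts of norms from now on.

\section{Consistency as a comparison of objectives}

We use three assumptions.
\begin{itemize}
\item[(A1)] $\YY$ is finite, $k_\YY$ is strictly positive definite, and $\CC$ is injective.
\item[(A2)] $\widehat\pi_Y\to\pi_Y$ in probability, and $\varepsilon_n\to0$.
\item[(A3)] $\HK$ is separable, its elements are measurable, and $\sup_x\Tr K(x,x)<\infty$.
\end{itemize}
All three are among the hypotheses of~\cite[Thm.~5]{szr}. That theorem inherits (A1) and (A2) from Theorems~2 and~3 of the same paper. Strict positive definiteness is assumed there for $k_\XX k_\YY$, and passes to $k_\YY$ on fixing $x$. Assumption (A3) is the condition on the kernel taken from~\cite[Hypothesis~1]{dvc}. We allow $\widehat\pi_Y$ to depend on the training sample.

\subsection{The weights as a density ratio}

On a finite latent space, the weights come from a linear system whose size does not grow with $n$.

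\begin{proposition}[Proof in Appendix]\label{prop:weights}
Under (A1), $p(y)>0$ for all $y$, so that $w(y):=\pi(y)/p(y)$ is defined. If (A2) also holds, then $h_n:=(\hC+\varepsilon_nI)^{-1}\widehat\pi_Y$ satisfies
\[
\beta_i=\frac{h_n(y_i)}{n}\qquad\text{and}\qquad \max_{y\in\YY}|h_n(y)-w(y)|\to0\ \text{ in probability.}
\]
\end{proposition}

We therefore compare with ordinary importance sampling. For a bounded measurable map $\xi$ from $\XX\times\YY$ to a separable Hilbert space, let
\[
S_n\xi:=\frac1n\sum_{i=1}^nw(y_i)\,\xi(x_i,y_i),\qquad W:=\max_yw(y).
\]
The terms $w(y_i)\xi(x_i,y_i)$ are independent. Each has mean $\E_\pi\xi$, because $p$ and $p^\pi$ share their likelihood. After centering, the cross terms have zero expectation, so
\begin{equation}\label{eq:var}
\E\norm{S_n\xi-\E_\pi\xi}^2\le \frac{W^2\sup\norm{\xi}^2}{n}.
\end{equation}

\subsection{The effect of thresholding}

Since $w\ge0$, thresholding can only move $h_n$ closer to $w$. This is the whole reason for the next result.

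\begin{theorem}[Proof in Appendix]\label{thm:threshold}
Assume (A1) and (A2). For every bounded measurable map $\xi$ from $\XX\times\YY$ to a separable Hilbert space, $\sum_{i=1}^n\beta_i^+\xi(x_i,y_i)\to\E_\pi\xi$ in probability.
\end{theorem}

This contains the thresholding theorem~\cite[Thm.~3]{szr}. There $\XX$ is compact and $k_\XX k_\YY$ is continuous, so $\Hx\otimes\Hy$ is separable and its feature map is bounded and continuous. Taking $\xi=\phi\otimes\psi$ gives a consistent estimator of $\mu_{(X,Y)}$, and taking $\xi=\ell_\mu$ gives $\Ep[\mu]\to\Es[\mu]$. The choice $\xi=1$ also gives $\sum_i\beta_i^+\to1$.

\subsection{A uniform estimate of $\Es[\mu]$}

Because $\hmu$ depends on the data, we need one bound that holds for all $\mu$ at once. We need it only for the exact weights $w$. The bound has the same form as the ridge penalty.

\begin{proposition}[Proof in Appendix]\label{prop:uniform}
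Assume (A1) and (A3), and let $\kappa=\sup_x\Tr K(x,x)+\max_yk_\YY(y,y)$. Each $\ell_\mu$ is bounded, and there is a random variable $\Delta_n\ge0$ with $\E\Delta_n^2\le W^2\kappa^2/n$ such that
\[
\big|S_n\ell_\mu-\Es[\mu]\big|\le\Delta_n\big(1+\norm{\mu}^2\big)\qquad\text{for all }\mu\in\HK .
\]
\end{proposition}

\subsection{Consistency of $\hmu$}

We can now state the main theorem.

\begin{theorem}[Proof in Appendix]\label{thm:main}
Assume (A1)--(A3). If $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, then
\[
\Es[\hmu]-\inf_{\mu\in\HK}\Es[\mu]\to0\quad\text{in probability.}
\]
\end{theorem}

Under the hypotheses of~\cite{szr}, the infimum is attained at some $\mu'\in\HK$. Hence $\Es[\hmu]-\Es[\mu']\to0$ in probability whenever $\lambda_n$ tends to zero sufficiently slowly, which is~\cite[Thm.~5]{szr}. That paper uses the same letter for $\varepsilon_n$ and $\lambda_n$. We impose no relation between them, so the case $\varepsilon_n=\lambda_n$ is covered.

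The other hypotheses of~\cite[Thm.~5]{szr} are not needed. These are compactness of $\XX$, continuity and strict positive definiteness of $k_\XX$, the condition $\ell_\mu\in\Hx\otimes\Hy$, the smoothness condition in~\cite[Thm.~2]{szr}, Assumption~1 of~\cite{szr}, and Hypothesis~2 of~\cite{dvc}.

To interpret the conclusion, let $\mu^\pi(x)=\E_\pi[\psi(Y)\mid X=x]$ be the posterior embedding. Conditional expectation is an orthogonal projection, so $\Es[\mu]-\Es[\mu^\pi]=\E_\pi\norm{\mu(X)-\mu^\pi(X)}^2$. If $\mu^\pi$ lies in the $L^2(p^\pi)$ closure of $\HK$, the $L^2(p^\pi)$ distance from $\hmu$ to $\mu^\pi$ therefore tends to zero in probability.

\section{Conclusions}

The consistency of thresholded kernel Bayesian inference follows from a finite linear system, a variance bound and the definition of a minimizer. The argument gives an explicit range of ridge parameters under fewer hypotheses than the original theorem. Like that theorem, it concerns finite latent spaces. For rates on continuous spaces under source conditions, see~\cite{xu}.

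\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
By strict positive definiteness, the vectors $\psi(y)$ form a basis of the finite-dimensional space $\Hy$. The operator $\CC h=\sum_yp(y)h(y)\psi(y)$ is injective, hence invertible, so every $p(y)$ is positive. The same formula gives $\CC w=\pi_Y$.

Evaluating $(\hC+\varepsilon_nI)h_n=\widehat\pi_Y$ at $y_i$ gives
\[
\frac1n\sum_{j=1}^nk_\YY(y_i,y_j)h_n(y_j)+\varepsilon_nh_n(y_i)=\widehat\pi_Y(y_i).
\]
Comparison with~\eqref{eq:beta} shows that $\beta_i=h_n(y_i)/n$. The empirical frequency of each $y$ tends to $p(y)$, so $\hC+\varepsilon_nI\to\CC$ in probability. By continuity of matrix inversion, $h_n\to\CC^{-1}\pi_Y=w$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $w\ge0$, we have $|h_n^+-w|\le|h_n-w|$. By Proposition~\ref{prop:weights},
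\[
\Big\lVert\sum_{i=1}^n\beta_i^+\xi(x_i,y_i)-S_n\xi\Big\rVert\le\max_y|h_n(y)-w(y)|\cdot\sup\norm{\xi}\to0
\]
in probability. By~\eqref{eq:var}, $S_n\xi\to\E_\pi\xi$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $e_1,\dots,e_d$ be an orthonormal basis of $\Hy$. In the Hilbert space $\HK\oplus\mathbb{R}$, put
\[
u=(\mu,1),\qquad a_j(x,y)=\big(K_xe_j,\,-\langle\psi(y),e_j\rangle\big).
\]
Then $\langle u,a_j(x,y)\rangle=\langle\mu(x)-\psi(y),e_j\rangle$, so
\[
\ell_\mu=\sum_{j=1}^d\langle u,a_j\rangle^2=\langle u\otimes u,\xi\rangle,\qquad\text{where }\ \xi:=\sum_{j=1}^da_j\otimes a_j .
\]
The map $\xi$ does not depend on $\mu$. By (A3) it takes values in a separable Hilbert space and has measurable coordinates. It is bounded, because
\[
\norm{\xi(x,y)}\le\sum_j\norm{a_j(x,y)}^2=\Tr K(x,x)+k_\YY(y,y)\le\kappa,
\]
and hence so is $\ell_\mu$. Set $\Delta_n=\norm{S_n\xi-\E_\pi\xi}$. Then~\eqref{eq:var} gives $\E\Delta_n^2\le W^2\kappa^2/n$, and Cauchy--Schwarz gives
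\[
\big|S_n\ell_\mu-\Es[\mu]\big|=\big|\langle u\otimes u,\,S_n\xi-\E_\pi\xi\rangle\big|\le\big(1+\norm{\mu}^2\big)\Delta_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t>\inf_{\HK}\Es$. Fix $\mu\in\HK$ and $c>1$ with $c\,\Es[\mu]<t$. With probability tending to one,
\begin{equation}\label{eq:event}
\Delta_n\le\lambda_n\qquad\text{and}\qquad w(y)\le c\,h_n^+(y)\ \text{ for all }y\in\YY .
\end{equation}
Indeed, $\Pr(\Delta_n>\lambda_n)\le W^2\kappa^2/(n\lambda_n^2)\to0$. The second condition is automatic where $w(y)=0$, and follows from Proposition~\ref{prop:weights} where $w(y)>0$.

On the event~\eqref{eq:event},
\begin{align*}
\Es[\hmu]
&\le S_n\ell_{\hmu}+\lambda_n\norm{\hmu}^2+\lambda_n &&\text{(Proposition~\ref{prop:uniform} and $\Delta_n\le\lambda_n$)}\\
&\le c\,\Eln[\hmu]+\lambda_n &&\text{($w(y_i)/n\le c\beta_i^+$, $\ell_{\hmu}\ge0$ and $c>1$)}\\
&\le c\,\Eln[\mu]+\lambda_n &&\text{($\hmu$ is the minimizer).}
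\end{align*}
By Theorem~\ref{thm:threshold} with $\xi=\ell_\mu$, and since $\lambda_n\to0$, the last line converges in probability to $c\,\Es[\mu]<t$. Thus $\inf_{\HK}\Es\le\Es[\hmu]<t$ with probability tending to one. As $t$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Abstract weights}

The proof of the main theorem is complete, and does not use this subsection. As an intermediate step, \cite[Thm.~10]{szr} treats a general $\YY$ by \emph{assuming} that the thresholded embeddings are consistent. We show that comparing objectives also gives this statement. Its original proof lets $n\to\infty$ before $\lambda\to0$, so we read it with the qualifier ``sufficiently slowly'' of~\cite[Thm.~5]{szr}.

\begin{theorem}
Let $k_\XX,k_\YY$ be bounded and measurable and let $\Hy$ be separable. Assume (A3), and let $\mu'$ minimize $\Es$ over $\HK$. Suppose that:
\begin{enumerate}
\item[(i)] for each Hilbert--Schmidt operator $F$ on $\HK$, the function $AF:x\mapsto\langle F,K_xK_x^*\rangle$ lies in $\Hx$;
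\item[(ii)] for each $g\in\HK$, the function $Bg:(x,y)\mapsto\langle g(x),\psi(y)-\mu'(x)\rangle$ lies in $\Hx\otimes\Hy$;
\item[(iii)] $D_n:=\sum_i\beta_i^+\phi(x_i)-\E_\pi\phi(X)$ and $D_n':=\sum_i\beta_i^+\phi(x_i)\otimes\psi(y_i)-\mu_{(X,Y)}$ tend to $0$ in probability.
\end{enumerate}
Then there are positive numbers $r_n\to0$ such that $\Es[\hmu]-\Es[\mu']\to0$ in probability whenever $r_n\le\lambda_n\to0$.
\end{theorem}

Conditions (i) and (ii) are the first and third parts of Assumption~1 of~\cite{szr}. The factors $(T+\lambda)^{-1}$ and $(T+\lambda)^{-1/2}$ that appear there, with $T=\E_\pi[K_XK_X^*]$, are invertible and can be absorbed into $F$ and $g$. Condition (iii) is part of Assumption~2 of~\cite{szr}.

\begin{proof}
The values $(AF)(x)$ and $(Bg)(x,y)$ are continuous in $F$ and $g$, and RKHS convergence implies pointwise convergence. So the linear maps $A$ and $B$ have closed graphs and are bounded. For $g=\mu-\mu'$ we have $\ell_\mu-\ell_{\mu'}=A(g\otimes g)-2Bg$. Therefore, for all $\mu\in\HK$,
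\begin{align*}
\big|(\Ep[\mu]-\Ep[\mu'])-(\Es[\mu]-\Es[\mu'])\big|
&\le\norm{A}\norm{D_n}\norm{g}^2+2\norm{B}\norm{D_n'}\norm{g}\\
&\le\delta_n\big(1+\norm{\mu}^2\big),
\end{align*}
where $\delta_n=C(\norm{D_n}+\norm{D_n'})$ and $C$ depends only on $A$, $B$ and $\mu'$. By (iii), we can choose positive $r_n\to0$ with $\Pr(\delta_n>r_n)\to0$. On the event $\delta_n\le\lambda_n$,
\[
0\le\Es[\hmu]-\Es[\mu']\le\Eln[\hmu]-\Ep[\mu']+\lambda_n\le\lambda_n\big(1+\norm{\mu'}^2\big),
\]
and the right side tends to zero.
\end{proof}

\end{document}
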